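# A doubling law for voxelwise inference in spatially correlated Gaussian images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive smoothing is used in neuroimaging to borrow strength across voxels. We determine how much can be borrowed when one-sided voxelwise tests must control the family-wise error rate for every configuration of effects. Let the statistic image be $\mu+Z$, with $Z$ centered Gaussian with unit variances. The best fixed thresholds begin to detect the voxels of a region $A$ at the boundary $E\max_A(Z-\mu)=0$. We prove that, among all procedures valid for every correlation matrix, the boundary for power guaranteed at all signals at least $\mu$ is $E\max_A(Z-2\mu)=0$. This holds for every correlation matrix, region and signal, up to additive constants that depend on none of them. The boundary is attained by comparing the image with its reflection.

When the correlation is known, the factor 2 remains optimal among monotone threshold procedures, and no monotone procedure gains more than $1+\sqrt3$. For noise with a bounded number of spatial scales, 2 is asymptotically optimal among all procedures. Finally, we give a two-stage version for moment models. It is asymptotically valid under a uniform linear expansion with sub-Gaussian terms and a mild limit on the number of voxels. Under further conditions on the signal and on correlation decay, it reaches the boundary away from edges.

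## 1. Introduction

Longitudinal imaging studies ask where in the brain a diagnosis or an exposure has an effect. The usual analysis fits a model at each voxel and then corrects for multiplicity by random field theory or resampling [Worsley et al. (2004), Westfall and Young (1993)]. Effects occupy regions, so it is natural to let each voxel draw on its neighbors. Adaptive smoothing does this while trying to respect edges [Polzehl and Spokoiny (2006)]. Shi et al. (2011) combined it with estimating equations for longitudinal data in their two-stage exponentially tilted empirical likelihood (TETEL). They proved a chi-square limit at a fixed voxel, and left control of the family-wise error rate (FWER) under the moment model as an open problem.

Behind that problem lies a more basic one. A voxel may be null although all its neighbors are active. If the error guarantee must cover this possibility, how much can any method gain from spatial structure?

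Optimal FWER control has a long history. Spjøtvoll (1972) optimized single-step procedures. Rubin, Dudoit and van der Laan (2006) and Dobriban et al. (2015) chose their weights from split samples or prior information. Lehmann, Romano and Shaffer (2005) proved maximin properties of stepwise tests in a restricted class. Meinshausen, Maathuis and Bühlmann (2011) showed that the Westfall–Young method matches an oracle single-step threshold under sparsity and block dependence. Rosset et al. (2022) wrote the problem for exchangeable hypotheses as an infinite linear program, and Dubey and Huo (2025, 2026) developed algorithms for it.

For imaging, this literature has two limitations. The first is that it either restricts the competing procedures or relies on independence or exchangeability. The spatial correlation of brain images is complicated and easily misspecified [Eklund, Nichols and Knutsson (2016), Cox et al. (2017)]. We know of no published result that identifies the best possible power for a general correlation matrix. The second limitation is that this literature does not show how to turn a smoothed image into optimal voxelwise claims that remain valid when the smoother is wrong.

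To resolve the first limitation, we prove a doubling law for one-sided tests in Gaussian images. Consider procedures that are valid whatever the correlation. The best guaranteed power among them at a signal $\mu$ has the same transition as the best single-step power at $2\mu$, up to additive constants. Signals grow as the square root of the sample size, so for large thresholds this is a factor of four in the number of subjects. We also show that knowing the correlation gives no further first-order gain for monotone threshold procedures. The same is true for arbitrary procedures when the noise has boundedly many scales.

To resolve the second limitation, we use the smoothed image only to select a region and an offset. The test is then calibrated by the reflected image, and its validity does not depend on the accuracy of the smoother.

Several ingredients are borrowed. Calibration by the opposite tail appears in Barber and Candès (2015) and Arias-Castro and Wang (2017), and is related to plug-in Bonferroni tests [Finner and Gontscharuk (2009)]. Splitting a Gaussian vector with an independent copy is the device of data fission [Leiner et al. (2025)]; here it yields lower bounds. Our multiscale bound uses the mixture method of Ingster (1997) and a change of measure along a tree path, as in Lyons, Pemantle and Peres (1995).

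Section 2 presents the methods and theorems. Section 3 examines three examples, and Section 4 gives concluding remarks. All proofs are in the Supplement.

## 2. Model and methods

### 2.1. Statistic images and the single-step benchmark

Let $\mathcal D$ be a set of $m$ voxels. Until Section 2.5 we observe

$$Y=\mu+Z,\qquad Z\sim N(0,\Sigma),\tag{2.1}$$

where $\Sigma$ is a correlation matrix, possibly singular. Voxel $d$ is *null* if $\mu_d\le0$. Inequalities between vectors are coordinatewise. Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

A procedure returns a set $\mathcal R(Y)$ of rejected voxels, possibly using independent randomization. It is *$v$-valid at $\Sigma$* if, for every mean in $\mathbb R^m$, the probability of rejecting $v$ or more null voxels is at most $\alpha$. The case $v=1$ is strong FWER control, and we then say *valid*.

For $A\subset\mathcal D$ with $|A|\ge v$, let $M_v(x;A)$ be the $v$th largest of $\{x_d:d\in A\}$. Define

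$$\Gamma_v(x;A)=E\,M_v(Z-x;A),\qquad \Gamma(x;A)=\Gamma_1(x;A)=E\max_A(Z-x).\tag{2.2}$$

We set $\Gamma(x;\emptyset)=-\infty$.

We use Gaussian concentration in two standard forms [Boucheron, Lugosi and Massart (2013)]. If $F$ is $\ell$-Lipschitz in the supremum norm, then for $x\ge0$, real $s$ and any median of $F(Z)$,

$$P\{F(Z)>\operatorname{med}F(Z)+\ell x\}\le1-\Phi(x),\qquad Ee^{s\{F(Z)-EF(Z)\}}\le e^{s^2\ell^2/2}.\tag{2.3}$$

Each $M_v(\cdot\,;A)$ is nondecreasing and 1-Lipschitz.

Our benchmark is the single-step test $\{d:Y_d>t_d\}$, with thresholds chosen in full knowledge of $\mu$, $\Sigma$ and a target region $A$. Take $t_d=\mu_d+\Gamma(\mu;A)+\sqrt{2\log(1/\alpha)}$ on $A$, and $t_d=\infty$ elsewhere. By (2.3) this test is valid, and its power on $A$ tends to one as $\Gamma(\mu;A)\to-\infty$.

Conversely, power at least $\Phi(-x)$ throughout $A$ forces $t\le\mu+x$ there. Validity at mean zero and (2.3) then give $\Gamma(\mu;A)\le x+1$. The single-step boundary is therefore $\Gamma(\mu;A)=0$.

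### 2.2. The reflected test

Fix a region $A$ and an offset $\nu\in\mathbb R^A$. The *reflected test* is

$$\mathcal R_{A,\nu}(Y)=\{d\in A:\ \nu_d+Y_d>M_v(\nu-Y;A)+2z_\alpha\}.\tag{2.4}$$

For $v=1$ and constant $\nu$, it rejects $d\in A$ when $Y_d>2z_\alpha-\min_AY$.

**Theorem 2.1.** *For every $A$, $\nu$ and $v\le|A|$, the test (2.4) is $v$-valid at every correlation matrix.*

The reason is that a null set rich enough to produce high peaks also produces troughs of nearly the same depth, whatever its size or correlation. A region without deep troughs cannot contain such a null set, so it can be tested at a low threshold. Theorem 2.1 continues to hold if $A$ and $\nu$ are computed from independent data.

### 2.3. The doubling law

Fix $\mu$ and $\Sigma$. The *guaranteed power* of a procedure at voxel $d$ is

$$\operatorname{pow}(d)=\inf_{\mu'\ge\mu}P_{\mu',\Sigma}\{d\in\mathcal R(Y)\}.$$

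A procedure is *monotone* if $y\le y'$ implies $\mathcal R(y)\subset\mathcal R(y')$. For monotone procedures, including (2.4), guaranteed power is ordinary power at $\mu$.

**Theorem 2.2.** *In model (2.1), the following hold for every $\Sigma$, $\mu$, $A$, $v\le|A|$ and $x>0$.*

*(a) If $\Gamma_v(2\mu;A)\le-2z_\alpha-x$, then the reflected test with $\nu=-\mu$ satisfies*

$$\min_{d\in A}\operatorname{pow}(d)\ge1-e^{-x^2/8}.$$

*(b) Let $v\le w\le|A|$ and $\Gamma_w(2\mu;A)\ge x$. Then every procedure that is $v$-valid at the correlation matrix $(\Sigma+\mathbf 1\mathbf 1^T)/2$ satisfies*

$$\min_{d\in A}\operatorname{pow}(d)\le\alpha+\frac{v-1}{w}+2e^{-x^2/16}.$$

*In particular, this applies to every procedure that is $v$-valid at all correlation matrices, even one designed for the given $\mu$, $A$ and $\Sigma$.*

For the FWER, take $v=w=1$. The optimal guaranteed power then falls from nearly one to nearly $\alpha$ as $\Gamma(2\mu;A)$ crosses zero. The width of the transition does not depend on the number of voxels, their geometry or their correlation. For a constant signal $a$ on $A$, the boundary is

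$$a=\tfrac12E\max_AZ,\tag{2.5}$$

and the test attaining it uses neither $a$ nor $\Sigma$.

The theorem also determines how many voxels can be found. Put

$$k(x)=\max\{|A|:\Gamma(2\mu;A)\le x\}.\tag{2.6}$$

Part (a) gives power at least $1-e^{-x^2/8}$ at $k(-2z_\alpha-x)$ voxels. By part (b), no procedure valid at all correlation matrices guarantees power above $\alpha+2e^{-x^2/16}$ at more than $k(x)$ voxels. To see this, apply (b) to the set of such voxels.

### 2.4. Known spatial correlation

With replicated subjects one can estimate $\Sigma$, so we next require validity only at the true $\Sigma$. We take $v=1$ from now on.

A *monotone threshold procedure* has the form $\{d:y_d+\nu_d>\tau(y)\}$, where $\nu_d\in[-\infty,\infty)$ is fixed and $\tau$ is nonincreasing in every coordinate. Examples are the Holm, Hochberg, Hommel, step-down maximum and reflected tests.

For unrestricted procedures we use the following condition, as $m\to\infty$.

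**(S)** For a fixed $J$, we have $\Sigma=\sum_{j=1}^J\sigma_j^2\Sigma_j$, with $\sigma_j\ge0$ and correlation matrices $\Sigma_j$. There are partitions $\mathcal Q_1,\dots,\mathcal Q_J$ of $\mathcal D$, each refining the previous one, and a representative voxel $x^\circ$ in each cell $x$. For some $\epsilon_m\to0$ and every $x\in\mathcal Q_j$,

$$\min_{d\in x}\Sigma_j(d,x^\circ)\ge1-\epsilon_m,\qquad\sum_{y\in\mathcal Q_j}\Sigma_j(x^\circ,y^\circ)^2\le m^{\epsilon_m}.$$

Condition (S) does not require stationarity. As an example, let $\mathcal D\subset\mathbb Z^D$ and $\Sigma_j(d,d')=\rho_j\{(d-d')/\ell_j\}$. Suppose each $\rho_j$ is a fixed continuous correlation function with $|\rho_j(u)|\le C(1+|u|)^{-D/2}$. The weights and the lengths $\ell_1\ge\dots\ge\ell_J>0$ may depend on $m$ in any way. Dyadic cubes of side about $\max(1,\ell_j/\log m)$ verify (S), since the sum of squares is $O(\log^{D+1}m)$. This covers sums of white, Gaussian-kernel and Matérn noise, including the mixed model of Cox et al. (2017).

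**Theorem 2.3.** *Let $\mathcal R$ be valid at $\Sigma$, and write $p_A=\min_{d\in A}P_{\mu,\Sigma}\{d\in\mathcal R(Y)\}$.*

*(a) For every $\Sigma$, if $\mathcal R$ is a monotone threshold procedure and $\Gamma(2\mu;A)\ge x>0$, then $p_A\le\alpha+4e^{-x^2/200}$.*

*(b) For every $\Sigma$, if $\mathcal R$ is monotone and $\Gamma((1+\sqrt3)\mu;A)\ge x>0$, then the same bound holds.*

*(c) Suppose (S) holds and $\Gamma(2\mu;A)\ge\delta\sqrt{\log m}$ for a fixed $\delta>0$. Then $\limsup_{m\to\infty}p_A\le\alpha$, with no restriction on the form of $\mathcal R$. Here $\mathcal R$, $\mu$ and $A$ may depend on $m$ arbitrarily.*

Thus, under (S), exact knowledge of the correlation moves the boundary by at most $o(\sqrt{\log m})$. Section 3.3 shows that some restriction on the procedure or on $\Sigma$ is necessary.

### 2.5. A two-stage procedure for moment models

Consider $n$ independent and identically distributed subjects, whose law may depend on $n$. At each voxel, $E\,g\{\mathbf z_i(d),\theta(d)\}=0$. For a row vector $R$, we test $R\theta(d)\le b_0$.

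Put $L_n=\log(mn)$. Split the subjects into groups of sizes $n_1=\lceil n/L_n\rceil$ and $n_2=n-n_1$, and let $\rho=n_1/n_2$. Let $T_1$ and $T_2$ be the studentized statistic images of the two groups. With $\sigma(d)$ the asymptotic standard deviation of the estimated contrast, set

$$\mu_d=\sqrt{n_2}\,\{R\theta(d)-b_0\}/\sigma(d).$$

Give each voxel a smoothing window $Q(d)$ and a neighborhood $N(d)\ni d$. For an image $y$, define

$$y^-_d=\min_{d'\in N(d)}\frac1{|Q(d')|}\sum_{e\in Q(d')}y_e .$$

Taking the minimum keeps signal from leaking across an edge. Fix $\lambda>0$.

*Stage 1* uses the first group. Compute $\hat\mu=T_1^-/\sqrt\rho$ and a positive semidefinite estimate $\hat\Sigma$. Let $\hat\Gamma$ be (2.2) evaluated under $\hat\Sigma$. Choose a largest set $\hat A$ satisfying

$$\hat\Gamma(2\hat\mu;\hat A)\le-2z_\alpha-\lambda-2.$$

*Stage 2* uses the second group and reports $\mathcal R_{\hat A,-\hat\mu}(T_2)$.

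Let $\xi_i\in\mathbb R^m$ be the standardized influence vector of subject $i$, and let $S_l=n_l^{-1/2}\sum_i\xi_i$, summed over group $l$. We use four assumptions.

- **(A1)** The $\xi_i$ are centered, with unit variances and covariance $\Sigma$. Also $E\exp(\xi_{id}^2/K^2)\le2$ for a fixed $K$, and $L_n^5/n\to0$.
- **(A2)** $\max_{d:\mu_d\le0}(T_{2d}-S_{2d})_+=o_p(1)$.
- **(A3)** Each of $\|T_2-\mu-S_2\|_\infty$, $\|(T_1-S_1)/\sqrt\rho-\mu\|_\infty$ and $L_n\max_{d,e}|\hat\Sigma_{de}-\Sigma_{de}|$ is $o_p(1)$.
- **(A4)** $\mu^-\le\mu+1$, and $\max_d|Q(d)|^{-2}\sum_{e,e'\in Q(d)}\Sigma_{ee'}=o(L_n^{-2})$.

The first part of (A4) allows jumps but excludes deep valleys narrower than a window. Let $\mathcal E=\{d:\mu_d>0,\ \mu^-_d<\mu_d-1\}$. For a piecewise constant signal, $\mathcal E$ lies in a layer along the edges.

**Theorem 2.4.** *(a) Under (A1) and (A2), the FWER of the two-stage procedure is at most $\alpha+o(1)$. This remains true for any other choice of $\hat A$ and $\hat\mu$ based on the first group.*

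*(b) Under (A1), (A3) and (A4), its expected number of true discoveries is at least*

$$\{1-2e^{-\lambda^2/8}-o(1)\}\,\{k(-2z_\alpha-\lambda-5)-|\mathcal E|\}_+ .$$

Part (a) assumes nothing about spatial smoothness or correlation, so TETEL itself could serve as Stage 1. Part (b) shows that the oracle count (2.6) is reached without knowledge of $\mu$ or $\Sigma$, apart from the edge layer and a constant shift.

The matching upper bound for subject-level procedures is Theorem 2.3(c). In the Gaussian one-sample model with known $\Sigma$, the full-sample mean image is sufficient, and its signal is $\sqrt{1+\rho}\,\mu$. Suppose (S) holds and $\|\mu\|_\infty=O(\sqrt{L_n})$, so that this signal is $\mu+o(1)$. Then, for fixed $\delta,\gamma>0$ and large $m$, no valid procedure has power above $\alpha+\gamma$ at more than $k(\delta\sqrt{\log m})$ voxels.

Assumptions (A2) and (A3) are the usual expansions, required uniformly over voxels. For example, take $g=X_i^TW_i\{\mathbf y_i(d)-X_i\theta\}$, with a known matrix $W_i$ suited to the type of time-dependent covariate [Lai and Small (2007)]. Suppose that:

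- the dimensions are fixed, and $X_i$, $W_i$ and $\{E(X_i^TW_iX_i)\}^{-1}$ are bounded;
- the errors are uniformly sub-Gaussian, and $\sigma(d)$ is bounded away from zero.

Bernstein's inequality and a union bound show that the sandwich Wald statistic satisfies, uniformly in $d$,

$$T_{2d}=\{1+O_p(\sqrt{L_n/n_2})\}\{\mu_d+S_{2d}+O_p(\sqrt{L_n/n_2})\}.$$

The analogous expansion holds for $T_1$, and the sandwich correlations have error $O_p(\sqrt{L_n/n_1})$. Under (A1) this gives (A2). It also gives (A3) when $\|\mu\|_\infty=O(\sqrt{L_n})$.

## 3. Analytic studies

### 3.1. Study I: The additive constant

The factor of four is a limit, and the constant $2z_\alpha$ matters at realistic sizes. Take independent noise, a constant signal $a$ on a known region $A$, and $\alpha=0.05$. The Bonferroni test on $A$ has power one half at $a=z_{\alpha/|A|}$. Replacing the minimum in (2.4) by its expectation, the reflected test has power about one half at $a=E\max_AZ/2+z_\alpha$.

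| Voxels in $A$ | Bonferroni | Reflected (approximate) | Ratio of sample sizes |
|---|---|---|---|
| $10^4$ | 4.42 | 3.57 | 0.65 |
| $10^6$ | 5.33 | 4.08 | 0.59 |

The reflected test obtains these savings while remaining valid at every correlation matrix.

### 3.2. Study II: Two spatial scales

Let $A=\mathcal D$ consist of $m^h$ blocks of $m^{1-h}$ voxels, where $0<h<1$. Let the noise be a block effect of variance $\sigma^2$ plus independent voxel noise of variance $1-\sigma^2$. Condition (S) holds. The maximum of this field is known [Capocaccia, Cassandro and Picco (1987)], and the boundary (2.5) becomes

$$\frac{a}{\sqrt{2\log m}}\to\begin{cases}\tfrac12,&\sigma^2\le h,\\[2pt]\tfrac12\big\{\sigma\sqrt h+\sqrt{(1-\sigma^2)(1-h)}\big\},&\sigma^2>h.\end{cases}$$

The single rule $Y_d>2z_\alpha-\min_AY$ attains both branches. By Theorem 2.3(c), knowledge of the blocks and of $\sigma$ cannot improve either one.

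### 3.3. Study III: Known noise of very low rank

Let $\mathcal D=\{-1,1\}^N$ and $Z_d=\langle d,\omega\rangle/\sqrt N$, with $\omega\sim N(0,I_N)$. Then $E\max Z=\sqrt{2N/\pi}$. Reject every voxel if $Y_d\equiv a+\langle d,y\rangle/\sqrt N$ for some $y$ with $\|y\|^2\le N+a^2/2$. Otherwise reject none.

Rejection is possible only if the mean has the form $a+\langle d,\eta\rangle/\sqrt N$. If some voxel is null, then $\|\eta\|\ge a$. By Chebyshev's inequality, the FWER is at most $8N/a^4+16/a^2$, and the power at $\mu=a\mathbf 1$ is at least $1-8N/a^4$. So $a=N^{1/3}$ suffices for large $N$.

A nonmonotone procedure tailored to one singular correlation matrix can therefore gain an unbounded factor. Monotonicity cannot be dropped from Theorem 2.3(b), nor (S) from Theorem 2.3(c).

## 4. Discussion

For one-sided voxelwise tests in a Gaussian image of unknown correlation, the most that can be gained over the best fixed thresholds is a doubling of the signal, up to additive constants. The reflected test achieves this gain. In its two-stage form, smoothing affects power but is not needed for validity.

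Several questions remain. For known $\Sigma$, the best universal factor for monotone procedures lies between $2$ and $1+\sqrt3$, and we have not determined it. Condition (S) excludes noise spread over unboundedly many scales, such as log-correlated fields; Theorems 2.2 and 2.3(a), (b) do cover such noise. The choice of $\hat A$ in Theorem 2.4(b) is a combinatorial optimization for which we give no efficient algorithm, although any approximation preserves validity. Finally, we checked (A2) and (A3) for Wald statistics in linear marginal models. We have not checked them for signed roots of empirical likelihood ratios.

## Supplement: Proofs of Theorems 2.1–2.4

Ties among maximizers are broken by a fixed ordering.

### S.1. Proof of Theorem 2.1

Let $I$ be the set of null voxels in $A$. We may assume $|I|\ge v$. If $v$ of them are rejected, then

$$M_v(\nu+Y;I)>M_v(\nu-Y;A)+2z_\alpha\ge M_v(\nu-Y;I)+2z_\alpha .$$

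Since $Y\le Z$ on $I$, this implies

$$F(Z):=M_v(\nu+Z;I)-M_v(\nu-Z;I)>2z_\alpha .$$

The function $F$ is odd, so zero is a median of $F(Z)$. It is also 2-Lipschitz. By (2.3),

$$P\{F(Z)>2x\}\le1-\Phi(x),\qquad x\ge0.\tag{S.1}$$

Take $x=z_\alpha$. ∎

### S.2. Proof of Theorem 2.2

(a) By monotonicity it suffices to consider the mean $\mu$. Voxel $d\in A$ is not rejected exactly when

$$M_v(-Z-2\mu;A)-Z_d\ge-2z_\alpha .$$

The left side is 2-Lipschitz in $Z$ and has expectation $\Gamma_v(2\mu;A)\le-2z_\alpha-x$. By (2.3), the event has probability at most $e^{-x^2/8}$.

(b) Let $Z,W\sim N(0,\Sigma)$ and $\xi\sim N(0,1)$ be independent. Define

$$\tilde\mu=\mu+\frac x4\mathbf 1+\frac{Z-W}2,\qquad\tilde Z=\frac{Z+W}2+\frac{\xi}{\sqrt2}\mathbf 1,\qquad Y=\tilde\mu+\tilde Z.$$

The vector $\tilde Z$ is independent of $\tilde\mu$ and has covariance $(\Sigma+\mathbf 1\mathbf 1^T)/2$. Apply validity conditionally on $\tilde\mu$. With probability at least $1-\alpha$, at most $v-1$ voxels with $\tilde\mu_d\le0$ are rejected.

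Choose $d^*$ uniformly among the $w$ voxels of $A$ with the largest values of $W-2\mu$. Then

$$P\{d^*\in\mathcal R(Y),\ \tilde\mu_{d^*}\le0\}\le\alpha+(v-1)/w.\tag{S.2}$$

By the choice of $d^*$,

$$2\tilde\mu_{d^*}\le x/2+Z_{d^*}-M_w(W-2\mu;A).$$

Here $Z_{d^*}$ is standard normal and independent of $W$. By (2.3), the right side is sub-Gaussian with variance proxy 2, and its mean is at most $-x/2$. Hence

$$P(\tilde\mu_{d^*}>0)\le e^{-x^2/16}.\tag{S.3}$$

On the other hand, $Y=\mu+t\mathbf 1+Z$ with $t=x/4+\xi/\sqrt2$. This expression does not involve $W$, so $d^*$ is independent of $(t,Y)$. Since $P(t<0)\le e^{-x^2/16}$,

$$P\{d^*\in\mathcal R(Y)\}\ge\min_{d\in A}\operatorname{pow}(d)-e^{-x^2/16}.$$

Combine this with (S.2) and (S.3). ∎

### S.3. Proof of Theorem 2.3(a) and (b)

Let $\kappa=2$ in (a) and $\kappa=1+\sqrt3$ in (b). Put $u=\Gamma(\kappa\mu;A)/10\ge x/10$ and $t=\kappa\mu+10u\mathbf 1$, so that $\Gamma(t;A)=0$. Take independent $V,\tilde Z\sim N(0,\Sigma)$ and set

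$$W=\frac{\sqrt3V+\tilde Z}2,\qquad U=\frac{\sqrt3V-\tilde Z}2,\qquad X=\frac{\sqrt3\tilde Z-V}2 .$$

Each has law $N(0,\Sigma)$, and $X$ is independent of $W$. Let $d^*$ maximize $W-t$ over $A$, and let

$$I=\{d\in A:V_d\ge\sqrt3\,t_d/2-2u\}.$$

By (2.3), the event

$$\Omega=\{\max_A(U-t)\le u,\quad W_{d^*}\ge t_{d^*}-u,\quad|X_{d^*}|\le u\}$$

has probability at least $1-3e^{-u^2/2}$. We have $V=(\sqrt3W-X)/2$ and $\tilde Z=(W+\sqrt3X)/2$. So on $\Omega$,

$$d^*\in I,\qquad\tilde Z_{d^*}\ge t_{d^*}/2-2u.\tag{S.4}$$

Also on $\Omega$, at every voxel of $I$,

$$\tilde Z+U=\sqrt3V-U\ge\frac t2-5u,\qquad\tilde Z-X=(\sqrt3-1)V-(2-\sqrt3)U\ge\frac t{1+\sqrt3}-\sqrt3u .$$

Set $Z=-U$ in (a) and $Z=X$ in (b), and let $Y=\mu+Z$. In both cases the last display gives $\tilde Z\ge Y$ on $I$.

Let $\tilde\mu$ equal $0$ on $I$ and a constant $C$ elsewhere, and put $\tilde Y=\tilde\mu+\tilde Z$. Since $I$ depends only on $V$, validity gives

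$$P\{\mathcal R(\tilde Y)\cap I\neq\emptyset\}\le\alpha .$$

The event $\Omega'=\Omega\cap\{\tilde Y\ge Y\}$ satisfies $P(\Omega')\to P(\Omega)$ as $C\to\infty$.

In case (b), if $\Omega'$ holds and $d^*\in\mathcal R(Y)$, then $d^*\in\mathcal R(\tilde Y)\cap I$. Since $d^*$ is independent of $Y$, letting $C\to\infty$ gives $p_A\le\alpha+3e^{-u^2/2}$.

In case (a), let $d_0$ minimize $\mu+\nu$ over $A$. Suppose $\Omega'$ holds, $d_0\in\mathcal R(Y)$ and $Z_{d_0}\le u$. By (S.4), $\tilde Y_{d^*}\ge\mu_{d^*}+3u$. Therefore

$$\tau(\tilde Y)\le\tau(Y)<\mu_{d_0}+\nu_{d_0}+u\le\mu_{d^*}+\nu_{d^*}+u\le\tilde Y_{d^*}+\nu_{d^*}.$$

Again $d^*\in\mathcal R(\tilde Y)\cap I$. It follows that $P\{d_0\in\mathcal R(Y)\}\le\alpha+4e^{-u^2/2}$. ∎

### S.4. Proof of Theorem 2.3(c)

We lower the mean along a random tree of cells. The tree is sparse enough to be undetectable. It is also rich enough that, at some null leaf, the noise cancels the lowering.

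Put $L=\log m$. Write $Z=\sum_j\sigma_jZ^j$ with $Z^j_d=\langle f^j_d,\omega\rangle$. Here $\omega$ is standard Gaussian, and the unit vectors $f_d^j$ lie in mutually orthogonal $m$-dimensional spaces $E_j$. Put $f_d=\sum_j\sigma_jf_d^j$, and let $x_j(d)$ be the cell of $\mathcal Q_j$ containing $d$. All $o(\cdot)$ terms are uniform over cells and voxels.

*Step 1: orthonormal directions.* Color $\mathcal Q_j$ with $\lceil Lm^{\epsilon_m}\rceil$ colors so as to minimize the sum of $\Sigma_j(x^\circ,y^\circ)^2$ over pairs of distinct cells of equal color. This is the paving argument of Berman et al. (1988). Recoloring one cell cannot lower the sum. So for each $x$, the sum over the other cells of its color is at most $1/L$.

For one color class, let $P$ be the matrix with columns $f^j_{x^\circ}$, and let $C=P^TP$. Take a polar decomposition $P=OC^{1/2}$, where $O$ has orthonormal columns $e_x\in E_j$. Then

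$$\|f^j_{x^\circ}-e_x\|^2=[(C^{1/2}-I)^2]_{xx}\le[(C-I)^2]_{xx}\le1/L .$$

Together with (S), this gives

$$\langle f_d,e_x\rangle\ge\sigma_j-o(1)\qquad\text{for }d\in x\in\mathcal Q_j.\tag{S.5}$$

*Step 2: a regular measure on $A$.* Fix $\epsilon=\min\{\delta/(8J),1/2\}$. Let $d^*$ maximize $Z-2\mu$ over $A$. By (2.3) and union bounds, with probability tending to one,

$$Z_{d^*}-2\mu_{d^*}\ge\{\delta-o(1)\}\sqrt L,\qquad\max_{j,d}|Z_d^j|\le2\sqrt L,\qquad\max_{j,d}|Z^j_d-Z^j_{x_j(d)^\circ}|=o(\sqrt L).$$

On this event, let $\beta_j$ be the positive part of $Z^j_{x_j(d^*)^\circ}$, rounded down to a multiple of $\epsilon\sqrt L$. The vector $\beta$ and the colors of the cells $x_j(d^*)$ together take $e^{o(L)}$ values. Fix the most likely value. Let $\pi_0$ be the law of $d^*$ conditional on the resulting event, which has probability $e^{-o(L)}$.

Put $b_j=(1-\epsilon)\beta_j/2$. For large $m$, every $d$ in the support of $\pi_0$ satisfies

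$$\sum_j\sigma_jb_j\ge\mu_d+\{\delta/2-3J\epsilon/2-o(1)\}\sqrt L\ge\mu_d+\delta\sqrt L/4.\tag{S.6}$$

If all $b_j$ vanish, these voxels are null and $p_A\le\alpha$. Otherwise, discard the levels with $b_j=0$ and renumber the rest as $1,\dots,J$. Put $B_j=\sum_{i\le j}b_i^2$, so that $B_j\ge\epsilon^2L/16$ for $j\ge1$.

On the conditioning event, $d^*\in x\in\mathcal Q_j$ requires $j$ fixed independent standard normals to be at least $\beta_1,\dots,\beta_j$. Hence

$$\pi_0(x)\le\exp\{-2B_j/(1-\epsilon)^2+o(L)\}.\tag{S.7}$$

Voxels with $\pi_0(d)<m^{-2}$ have total mass at most $1/m$. On the others, the vector $(\lfloor-\log\pi_0\{x_j(d)\}\rfloor)_j$ takes at most $(2L+1)^J$ values. Restrict $\pi_0$ to its most likely value $(H_j)$, which has mass $p\ge(2L+1)^{-J}/2$.

Next, repeatedly delete any cell $x$ whose remaining mass is positive but less than $p\pi_0(x)/(2J)$. Each cell is deleted at most once, so at most $p/2$ is lost. Normalize what remains to a probability $\pi$.

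The cells of positive mass form a tree, to which we add a root at level 0, with $H_0=B_0=b_0=0$. The vectors $e_x$ attached to its other nodes are orthonormal. By construction and (S.7), for some fixed $\zeta>0$ and every node $x$ at level $j\ge1$,

$$\pi(x)=e^{-H_j+o(L)},\qquad H_j\ge2B_j+(J+1)\zeta L .$$

For a child $x$ of $y$, write $\pi(x\mid y)=\pi(x)/\pi(y)$. Its maximum over nodes $x$ at level $j$ is $q_j=e^{H_{j-1}-H_j+o(L)}$.

*Step 3: the random subtree.* Put $G_j=H_j-B_j-j\zeta L$. Then $G_0=0$ and

$$G_j\ge B_j+\zeta L,\qquad j\ge1.\tag{S.8}$$

Call level $j$ a *cut* if $G_j\le G_i$ for all $i\ge j$. Levels $0$ and $J$ are cuts. If $j<j'$ are consecutive cuts, then

$$G_{j'}\le G_i\qquad\text{for all }i>j,\tag{S.9}$$

because any minimizer of $G_i$ over $i>j$ is itself a cut. Put $s_j=e^{(G_{j'}-G_j)/2}\ge1$.

Grow a random subtree $\mathcal T$ from the root, with independent choices at different nodes:

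- A selected node $y$ at a cut $j<J$ selects each child $x$ independently, with probability $s_j\pi(x\mid y)$.
- A selected node $y$ at a level that is not a cut selects exactly one child, drawn from $\pi(\cdot\mid y)$.

The first rule is legitimate, since (S.9) gives $s_jq_{j+1}\le s_j^2q_{j+1}\le e^{-\zeta L+o(L)}$. For a node $y$ at a cut $j$,

$$P(y\in\mathcal T)=e^{G_j/2}\pi(y).\tag{S.10}$$

Let $\eta=-\sum_{x\in\mathcal T}b_{\operatorname{level}(x)}e_x$, omitting the root, and let $\tilde\mu_d=\mu_d+\langle f_d,\eta\rangle$. Draw a fresh $\omega$ independent of $\mathcal T$, and set $Y_d=\tilde\mu_d+\langle f_d,\omega\rangle$. Let $\mathrm{Err}$ be the event that $\mathcal R(Y)$ contains a voxel with $\tilde\mu_d\le0$. Validity gives $P(\mathrm{Err})\le\alpha$.

*Step 4: the side branches are undetectable.* Let $\mathcal T'$ be an independent copy of $\mathcal T$. Let $U_j$ be the maximum, over nodes $x$ at level $j$, of

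$$E\Big[\exp\Big(\sum_yb^2_{\operatorname{level}(y)}\Big)\ \Big|\ x\in\mathcal T\cap\mathcal T'\Big],$$

where $y$ ranges over $x$ and its descendants in $\mathcal T\cap\mathcal T'$. Then $U_J=e^{b_J^2}$, and the two selection rules give

$$U_j\le\begin{cases}e^{b_j^2}(1+q_{j+1}U_{j+1}),&j\text{ not a cut},\\ e^{b_j^2}e^{\chi_j},\quad\chi_j:=s_j^2q_{j+1}U_{j+1},&j<J\text{ a cut}.\end{cases}$$

Let $j<j'$ be consecutive cuts, and suppose $U_{j'}\le2e^{b_{j'}^2}$. Iterating the first line yields

$$\chi_j\le2\sum_{i=j+1}^{j'}e^{G_{j'}-G_j+(B_i-B_j)-(H_i-H_j)+o(L)}=2\sum_{i=j+1}^{j'}e^{G_{j'}-G_i-(i-j)\zeta L+o(L)} .$$

This tends to zero by (S.9), so $U_j\le2e^{b_j^2}$ for large $m$. By downward induction, $\chi_j\to0$ at every cut $j<J$.

For a leaf $x$ with path $x_1,\dots,x_J=x$, put $h_x=\sum_jb_je_{x_j}$. Given $x\in\mathcal T$, write $\eta=-h_x+\eta^x$. The vector $\eta^x$ comes from the branches that leave the path at cuts. These branches are independent and still follow the selection rules. So two independent copies satisfy

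$$E\exp\langle\eta^x,\tilde\eta^x\rangle\le\exp\Big(\sum_{\text{cuts }j<J}\chi_j\Big)\to1 .$$

The left side equals one plus the chi-square divergence of the law of $\omega+\eta^x$ from that of $\omega$. Therefore

$$\max_x\|\mathcal L(\omega+\eta^x)-\mathcal L(\omega)\|_{TV}\to0.\tag{S.11}$$

Choose a voxel $d_x\in x$ in the support of $\pi$. By (S.11), $\langle f_{d_x},\omega+\eta^x\rangle$ is bounded in probability. So is $\langle f_{d_x},\omega\rangle$, and hence so is $\langle f_{d_x},\eta^x\rangle$. By (S.5) and (S.6),

$$\tilde\mu_{d_x}\le-\{\delta/4-o(1)\}\sqrt L+\langle f_{d_x},\eta^x\rangle .$$

It follows that

$$\max_xP(\tilde\mu_{d_x}>0\mid x\in\mathcal T)\to0.\tag{S.12}$$

*Step 5: some null leaf looks like an active voxel.* For each leaf $x$, define

$$w_x=e^{\langle h_x,\omega\rangle-B_J/2}\,\mathbf 1\{\langle e_{x_j},\omega\rangle\le b_j+L^{1/4}\text{ for all }j\},\qquad\Lambda=e^{-G_J/2}\sum_{\text{leaves }x\in\mathcal T}w_x .$$

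By (S.10), $E\Lambda=\Phi(L^{1/4})^J\to1$.

Let two leaves $x,x'$ have last common ancestor $y$ at level $j$, with $j=J$ if $x=x'$. Both can lie in $\mathcal T$ only if $j$ is a cut. In that case,

$$P(x,x'\in\mathcal T)=\frac{e^{G_J}\pi(x)\pi(x')}{e^{G_j/2}\pi(y)} .$$

The truncation bounds the factor shared by $w_x$ and $w_{x'}$ by $e^{B_j/2+o(L)}$. Thus $Ew_xw_{x'}\le e^{B_j/2+o(L)}$, and $Ew_xw_{x'}\le1$ when $j=0$. Summing over pairs and using (S.8),

$$E\Lambda^2\le1+\sum_{\text{cuts }j\ge1}e^{(B_j-G_j)/2+o(L)}\to1 .$$

So $E|\Lambda-1|\to0$, and

$$\alpha+o(1)\ge E(\Lambda\mathbf 1_{\mathrm{Err}})\ge\sum_{\text{leaves }x}\pi(x)\,E\big[w_x\mathbf 1\{d_x\in\mathcal R(Y),\ \tilde\mu_{d_x}\le0\}\ \big|\ x\in\mathcal T\big].$$

The exponential factor in $w_x$ has the effect of replacing $\omega$ by $\omega+h_x$. After this replacement, the truncation event has probability $1-o(1)$, and the data become $\mu_d+\langle f_d,\omega+\eta^x\rangle$. By (S.11) and (S.12), each conditional expectation is at least

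$$P_{\mu,\Sigma}(d_x\in\mathcal R)-o(1)\ge p_A-o(1).$$

Hence $p_A\le\alpha+o(1)$. ∎

### S.5. Proof of Theorem 2.4

We use two known results. First, under (A1), Chernozhukov et al. (2022) give

$$\sup_{\text{rectangles }\mathcal B}|P(S_2\in\mathcal B)-P(Z\in\mathcal B)|\le C_K(L_n^5/n_2)^{1/4}\to0,\tag{S.13}$$

with no condition on the correlation matrix. Second, suppose two Gaussian vectors in $\mathbb R^m$ have equal means and covariances that differ entrywise by at most $\Delta$. Then their expected maxima differ by at most $2\sqrt{\Delta\log m}$ [Chatterjee (2005)].

(a) The two groups are independent, so it suffices to treat an arbitrary deterministic sequence $(A,\nu)$. Let $I$ be the set of null voxels in $A$, which we may assume nonempty. Put

$$X^\pm=\max_I(\nu\pm S_2)-E\max_I(\nu+Z).$$

By (A2) and the argument of Section S.1, a false rejection implies $X^+-X^->2z_\alpha-o_p(1)$.

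The joint distribution function of $(X^+,X^-)$ is a rectangle probability. By (S.13), it is uniformly close to that of the corresponding Gaussian pair, which is tight by (2.3). So every subsequence has a further subsequence along which both pairs converge weakly to the same limit.

The difference of the two coordinates of this limit inherits the bound (S.1). It is therefore at least $2z_\alpha$ with probability at most $\alpha$. The portmanteau theorem completes the proof.

(b) Each window average of $\xi_i$ is uniformly sub-Gaussian and has variance at most some $\delta_n=o(L_n^{-2})$. Truncate at a large multiple of $\sqrt{L_n}$ and apply Bernstein's inequality. The window averages of $S_1/\sqrt\rho$ are then uniformly

$$O_p\big(L_n\sqrt{\delta_n}+L_n^{5/2}/\sqrt n\big)=o_p(1).$$

By (A3) and the comparison of expected maxima, there is a sequence $\epsilon_n\to0$ such that, with probability tending to one,

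$$\|\hat\mu-\mu^-\|_\infty\le\epsilon_n,\qquad\max_{A\ne\emptyset}|\hat\Gamma(2\hat\mu;A)-\Gamma(2\hat\mu;A)|\le\epsilon_n.\tag{S.14}$$

We may also arrange that $P(\|T_2-\mu-S_2\|_\infty\le\epsilon_n)\to1$. Condition on a first group satisfying (S.14).

Let $A$ attain $k(-2z_\alpha-\lambda-5)$. Then $\mu>0$ on $A$, since $-2\mu_d\le\Gamma(2\mu;A)$ for $d\in A$. On $A\setminus\mathcal E$ we thus have $\hat\mu\ge\mu-1-\epsilon_n$, so

$$\hat\Gamma(2\hat\mu;A\setminus\mathcal E)\le-2z_\alpha-\lambda-3+3\epsilon_n .$$

Hence $|\hat A|\ge|A|-|\mathcal E|$ for large $n$.

By (A4) and (S.14), $\mu\ge\hat\mu-1-\epsilon_n$. The constraint defining $\hat A$ gives $\hat\mu\ge1+z_\alpha+\lambda/2$ on $\hat A$. So $\hat A$ contains no null voxel for large $n$.

With probability tending to one, $T_2\ge\hat\mu-1-2\epsilon_n+S_2$. On this event, a voxel $d\in\hat A$ is rejected whenever

$$S_{2d}>-\lambda/2+2\epsilon_n\qquad\text{and}\qquad\max_{\hat A}(-S_2-2\hat\mu)\le\Gamma(2\hat\mu;\hat A)+\lambda/2-3\epsilon_n .$$

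By (S.13) and (2.3), each condition fails with probability at most $e^{-\lambda^2/8}+o(1)$, uniformly in $d$ and in the first group. Summing over $d\in\hat A$ proves the claim. ∎
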